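\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf THE EXACT COST OF RESPONSE OUTLIERS\\ FOR SMALL BREAKS IN REGRESSION\\ WITH GAUSSIAN LONG MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random design regression with breaks when an adversary who sees the sample may replace $m$ responses. The errors are Gaussian with a known spectral density $|1-e^{i\lambda}|^{\alpha-1}g(\lambda)$, where $0<\alpha<1$ and $g$ is continuous and positive. The coefficients vary by $\mu\to0$ on a time scale $N$, with $\mu$ at least of order $N^{-\alpha/2}$ and $m$ of order $N\mu$. For changes of level we identify the limit of the robust problem. For every bounded equicontinuous loss and all but countably many contamination levels, the local minimax risk converges to that of a fractional Brownian model perturbed by a drift of bounded variation. Up to any prescribed tolerance, one bounded score is optimal for all losses and contamination levels, so its choice involves no compromise between efficiency and robustness. Away from exceptional levels, we also find the exact minimax error for tests between two coefficient paths and, under a symmetric design, for the date and size of a change in the slopes. All constants come from one norm, for which we prove a duality formula.
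\end{abstract}

\section{Introduction}
Let the data follow the regression
\begin{equation}\label{model}
Y_t=X_t\beta_t+\eps_t,
\end{equation}
where $X_t=(1,X_{t1},\dots,X_{td})$ is a random row vector and the errors are Gaussian with long memory. In the two-phase model, $\beta_t$ takes one value up to an unknown date and another afterwards. We also allow several breaks and gradual changes. An adversary inspects the sample and replaces at most $m$ responses by arbitrary numbers. We ask how accurately a break can still be detected and dated, and by which procedure.

Break dates have been estimated under short memory by least squares (Bai \cite{Bai}) and by robust criteria (Fiteni \cite{Fit}). Under long memory, Horv\'ath and Kokoszka \cite{HK} treat cumulative sums and Betken \cite{Bet} treats Wilcoxon statistics. Our starting point is Ciuperca \cite{Ciu}, who applies the S-estimator of Rousseeuw and Yohai \cite{RY} to a two-phase model with long-memory errors and regressors. That paper argues that the estimator resists outliers and that long memory makes the break easier to locate. Its theorems concern uncontaminated data, and we do not use them. (The rate $o(1/n)$ stated there for the break fraction $\pi$ cannot hold for all $\pi$, since the law of $n$ observations depends on $\pi$ only through $[n\pi]$.) Fearnhead and Rigaill \cite{FR} use bounded losses against outliers. Li and Yu \cite{LY} and Tang et al.\ \cite{TCLY} give rates and lower bounds for independent data under Huber contamination.

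For independent data the exact theory of robustness is classical (Huber \cite{Hub}, Rieder \cite{Rie}). The optimal score clips the residuals at a height which depends on the contamination level, and protection is paid for in efficiency. For time series, influence functions were developed by K\"unsch \cite{Kun} and by Martin and Yohai \cite{MY}, and transport distances were brought in by Papantoni-Kazakos and Gray \cite{PG}. For Gaussian vectors with corrupted coordinates, Liu et al.\ \cite{LPRT} obtain orders of magnitude through Hamming transport, and Delgosha et al.\ \cite{DHP} give bounds which match asymptotically for diagonal covariances. For uncontaminated long-memory data, Beran \cite{Ber} showed that M-estimators of location are as efficient as the mean, and Schmidt-Hieber \cite{SH} proved asymptotic equivalence with a fractional Brownian model. These results do not give the best attainable risk when outliers and long memory occur together.

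We determine this risk for small breaks, in the framework (A1)--(A3), (H1)--(H3) of Section 2. The answers involve a norm $\|\cdot\|_*$ on the coefficients, which is the number of outliers per observation needed to imitate a small change. They are exact except at contamination levels where the limit has a jump.
\begin{itemize}
\item If only the intercept moves, replacing $m$ responses is asymptotically as harmful as adding an adversarial vector of $\ell^1$ norm $\kappa m$. The constant $\kappa$ depends only on the law of the errors. This holds for every bounded equicontinuous loss, and the same score serves all losses and contamination levels (Theorem \ref{level}).
\item For any two coefficient paths we compute the minimax error of testing one against the other (Theorem \ref{test}).
\item If only the slopes move and the design is symmetric, as in \cite{Ciu}, we compute the minimax error for every uniformly continuous real parameter. The date of a known break $\delta$ can be found to within $(1+o(1))m/\|\delta\|_*$ observations, and no better (Theorem \ref{slope}).
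\end{itemize}
We can then say in what sense memory helps. With Gaussian regressors, the norm of a change in the slopes is strictly larger than for independent errors of the same variance. For a change of level it is the same when the partial correlations of the errors are nonnegative (Proposition \ref{value}).

The main difficulty is that the two players face different variational problems. A statistician who scores a block of observations works with its marginal law. An adversary who alters the block must respect its law given the rest of the sample. Under long memory a block does not decouple from its exterior. Theorem \ref{dual} shows that the two problems nevertheless have the same value per observation.

The results are local minimax statements. The laws of the errors and of the design are known, the regressors are not contaminated, and we do not address computation.

Section 2 gives the assumptions and defines the norm and the limit model. Section 3 states the results and Section 4 proves them. The auxiliary lemmas are in Section 5.

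\section{Notation and assumptions}
We make the following assumptions on model (\ref{model}), where $d\ge0$.

\smallskip\noindent
{\bf (A1)} $(X_t)_{t\in\Z}$ is stationary and mixing in the sense of ergodic theory, and $\E X_0^TX_0$ is finite and nonsingular.\\
{\bf (A2)} $(\eps_t)_{t\in\Z}$ is a centred stationary Gaussian sequence with covariance $\gamma(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{it\lambda}f(\lambda)\,d\lambda$. Here $f(\lambda)=|1-e^{i\lambda}|^{\alpha-1}g(\lambda)$, $0<\alpha<1$, and $g$ is even, continuous and positive on $[-\pi,\pi]$.\\
{\bf (A3)} The two sequences are independent.
\smallskip

The mixing condition holds for Gaussian regressors whose covariances tend to zero, however slowly. Assumption (A2) covers long-memory fractional Gaussian noise and stationary invertible ARFIMA models with positive memory parameter. We put $\sigma^2=\gamma(0)$. Coordinates in $\R^{d+1}$ are numbered from $0$, and $e_0=(1,0,\dots,0)^T$. The standard normal distribution function is $\Phi$. The letter $C$ denotes constants which never depend on $N$.

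\medskip\noindent{\it The robust problem.} Let $N\to\infty$ be a time scale.

\smallskip\noindent
{\bf (H1)} We observe the times $t\in I_N$. Either $I_N=\{1,\dots,N\}$, and we put $J=(0,1)$; or $I_N$ is a finite interval whose endpoints divided by $N$ tend to $-\infty$ and $+\infty$, and we put $J=\R$.\\
{\bf (H2)} $\beta_t=\beta^0_t+\mu_N\vartheta(t/N)$, with $\beta_t^0$ known and $\vartheta\in\Theta$. The functions $\vartheta:\R\to\R^{d+1}$ in $\Theta$ vanish outside a fixed compact set and have uniformly bounded variation.\\
{\bf (H3)} The size $\mu_N>0$ and the number $m_N$ of outliers satisfy
$$
\mu_N\to0,\qquad \frac{\sqrt{g(0)}\,N^{-\alpha/2}}{\mu_N}\to\varsigma\in[0,\infty),\qquad \frac{m_N}{N\mu_N}\to r\in(0,\infty).
$$

The case $J=(0,1)$ allows breaks of unknown number, dates and sizes. The case $J=\R$ is the usual setting for dating a shrinking break in a long sample. We subtract $X_t\beta_t^0$ from the responses and so assume $\beta^0_t=0$.

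Let $d_H(x,x')$ be the number of coordinates at which $x$ and $x'$ differ. Let $\ell(\vartheta,a)\in[0,1]$ be a loss, measurable in the action $a$. Decision rules may be randomized, in which case the loss is averaged over the randomization. The minimax risk is
$$
R_N=\inf_\phi\ \sup_{\vartheta\in\Theta}\ \E\sup_{y:\,d_H(y,Y)\le m_N}\ell\big(\vartheta,\phi(X,y)\big).
$$
Suprema of this kind are universally measurable.

\medskip\noindent{\it The norm.} Let $\F_L$ be the set of Borel functions $F:\R^L\to\R$ with $|F(x)-F(x')|\le d_H(x,x')$. For $h\in\R^L$ and a positive definite matrix $\Sigma$, put
$$
\chi(h,\Sigma)=\sup_{F\in\F_L}\ \frac{d}{ds}\,\E F(z+sh)\Big|_{s=0},\qquad z\sim\mathcal N(0,\Sigma).
$$
We call the derivative the slope of $F$ along $h$. It is linear in $h$. Hence a countable subset of $\F_L$ gives the same supremum for all $h$, and a nearly optimal $F$ can be chosen measurably in $h$.

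Let $\Sigma_L(f)$ be the $L\times L$ Toeplitz matrix of Fourier coefficients of $f$. It is the covariance of $L$ consecutive errors. Their covariance given all the other errors is $\Sigma^\circ_L(f)=\Sigma_L(1/f)^{-1}$. For $h\in\R^L$, write $a_f(h)=\chi(h,\Sigma_L^\circ(f))$. For $\delta\in\R^{d+1}$ let $X_{1:L}\delta=(X_1\delta,\dots,X_L\delta)$ and
$$
\underline c_L(\delta)=\frac1L\,\E\,\chi\big(X_{1:L}\delta,\Sigma_L(f)\big),\qquad
\overline c_L(\delta)=\frac1L\,\E\,a_f(X_{1:L}\delta).
$$
Adding functions of adjacent blocks shows that $L\underline c_L$ is superadditive. By Lemma \ref{basic}, $L\overline c_L$ is subadditive and $\underline c_L\le\overline c_L$. We define
$$
\|\delta\|_*=\sup_L\underline c_L(\delta)=\lim_L\underline c_L(\delta),\qquad \kappa=1/\|e_0\|_*.
$$
This is a norm, because $\underline c_1(\delta)=\E|X_0\delta|/(\sigma\sqrt{2\pi})$ is positive for $\delta\ne0$. Its dual norm is written $\|\cdot\|^*$.

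\medskip\noindent{\it The limit model.} Let $\dot B$ be the centred Gaussian random distribution on $\R$ with
$$
\E\langle\dot B,\varphi\rangle^2=\|\varphi\|_\alpha^2:=\frac1{2\pi}\int|\hat\varphi(x)|^2|x|^{\alpha-1}dx,\qquad \hat\varphi(x)=\int e^{ixu}\varphi(u)\,du.
$$
Up to a constant, it is the derivative of fractional Brownian motion with index $1-\alpha/2$. In the limit model one observes on $J$ the distribution
\begin{equation}\label{lim}
\zeta=\vartheta+\varsigma\dot Be_0+\nu.
\end{equation}
Here $\nu$ is an $\R^{d+1}$-valued measure whose total variation $\|\nu\|_*$, computed with the norm $\|\cdot\|_*$, is at most $r$. The adversary chooses $\nu$ after seeing $\dot B$, so the minimax risk is
$$
\RR(r)=\inf_\phi\ \sup_{\vartheta\in\Theta}\ \E\sup_{\|\nu\|_*\le r}\ell\big(\vartheta,\phi(\zeta)\big).
$$
When only the intercept moves, we regard $\vartheta$ as real-valued. We then write $\RR_0(r)$ for the minimax risk of the scalar model $\zeta=\vartheta+\varsigma\dot B+\nu$, where $\nu$ is a signed measure of ordinary total variation at most $r$. Both $\RR$ and $\RR_0$ are nondecreasing. Their one-sided limits are written $\RR(r\pm)$ and $\RR_0(r\pm)$.

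\section{Asymptotic behaviour}
The first result identifies the value of the statistician's problem with that of the adversary's.

\begin{theorem}\label{dual}
Under (A1)--(A3), for every $\delta\in\R^{d+1}$,
$$
\|\delta\|_*=\sup_L\underline c_L(\delta)=\inf_L\overline c_L(\delta).
$$
\end{theorem}

Thus every block length gives an upper and a lower bound for the norm, and the bounds converge. The second formula leads to a lower bound for the risk, valid for all signals and losses.

\begin{theorem}\label{lower}
Under (A1)--(A3) and (H1)--(H3), $\liminf_N R_N\ge\RR(r-)$.
\end{theorem}

The next three theorems give matching upper bounds. We call the loss equicontinuous if $\sup_a|\ell(\vartheta,a)-\ell(\vartheta',a)|\to0$ uniformly as $\|\vartheta-\vartheta'\|_{L^1(J)}\to0$.

\begin{theorem}\label{level}
Assume (A1)--(A3) and (H1)--(H3). Suppose that only the intercept moves and that the loss is equicontinuous. Then
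$$
\RR_0(\kappa r-)\le\liminf_NR_N\le\limsup_NR_N\le\RR_0(\kappa r+).
$$
In particular $R_N\to\RR_0(\kappa r)$ for all but countably many $r$.

Moreover, for each $\kappa'>\kappa$ there are $L$ and $F\in\F_L$, depending only on $f$ and $\kappa'$, with the following property. For all such $\Theta$, $\ell$, $\varsigma$ and $r$, the minimax risk among rules based on the scores $F(y_{t+1},\dots,y_{t+L})$ has upper limit at most $\RR_0(\kappa'r)$.
\end{theorem}

For two signals $\vartheta_0,\vartheta_1$, define
\begin{equation}\label{Delta}
\Delta(r)=\sup_{\varphi}\ \frac{\Big(\int_J\varphi^T(\vartheta_1-\vartheta_0)-2r\sup_u\|\varphi(u)\|^*\Big)_+}{\varsigma\,\|\varphi_0\|_\alpha}\in[0,\infty].
\end{equation}
The supremum is over $\varphi\in C_c^\infty(J;\R^{d+1})$, $\varphi_0$ is the intercept coordinate of $\varphi$, and $0/0=0$. The function $\Delta$ is convex and nonincreasing, so it is left continuous at all $r>0$ except possibly one.

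\begin{theorem}\label{test}
Assume (A1)--(A3) and (H1)--(H3), with $\Theta=\{\vartheta_0,\vartheta_1\}$ and the zero--one loss of testing. Then
$$
\Phi\big(-\Delta(r-)/2\big)\le\liminf_NR_N\le\limsup_NR_N\le\Phi\big(-\Delta(r)/2\big).
$$
\end{theorem}

For slopes, let $U:\Theta\to\R$ be uniformly continuous for the $L^1(J)$ distance. Examples are the date and the coefficients of a two-phase model in which the break and both segment lengths are bounded away from zero. Put
$$
\omega(r)=\frac12\sup\Big\{|U(\vartheta)-U(\vartheta')|:\ \vartheta,\vartheta'\in\Theta,\ \int_J\|\vartheta-\vartheta'\|_*\le2r\Big\}.
$$
The worst error of an estimator $\hat U$ is the supremum of $|\hat U(X,y)-U(\vartheta)|$ over $d_H(y,Y)\le m_N$.

\begin{theorem}\label{slope}
Assume (A1)--(A3) and (H1)--(H3). Suppose that the intercept does not move, and that the process $(X_{t1},\dots,X_{td})_t$ has the same law as its negative.

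(a) If $x>\omega(r+)$, some estimator has worst error at most $x$ with probability tending to one, uniformly on $\Theta$.

(b) If $x<\omega(r-)$, every estimator has, for some $\vartheta\in\Theta$, worst error larger than $x$ with probability at least $1/2-o(1)$.
\end{theorem}

Take $\vartheta(u)=\delta(\one_{u>\tau}-\one_{u>0})$ with $|\tau|\le\tau_0$, and $U(\vartheta)=\tau$. For $J=\R$ this gives $\omega(r)=\min(\tau_0,r/\|\delta\|_*)$, and hence the following.

\begin{corollary}
Under the assumptions of Theorem \ref{slope} with $J=\R$, let the slopes change by a known vector $\delta_N=\mu_N\delta\neq0$ at an unknown date in $[-\tau_0N,\tau_0N]$, where $\tau_0>r/\|\delta\|_*$. The smallest dating error which can be guaranteed with probability tending to one is $(1+o(1))\,m_N/\|\delta_N\|_*$.
\end{corollary}

For independent errors of variance $\sigma^2$, the norm would be $\underline c_1$. We now compare the two.

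\begin{proposition}\label{value}
Assume (A1)--(A3).

(a) If the regressors are Gaussian and $\delta$ is not a multiple of $e_0$, then $\|\delta\|_*>\underline c_1(\delta)$.

(b) If the Fourier coefficients of $1/f$ of nonzero order are nonpositive, that is, if the partial correlations given all other errors are nonnegative, then $\kappa=\sigma\sqrt{2\pi}$. In Theorem \ref{level} one can then take $L=1$ and $F=\frac12\sgn$.
\end{proposition}

\noindent{\bf Example.} Let $g$ be constant, so that the errors are ARFIMA$(0,\frac{1-\alpha}2,0)$. The binomial series of $(1-\cos\lambda)^{(1-\alpha)/2}$ shows that (b) applies. For changes of level, the signs of the observations are therefore enough for every equicontinuous loss and every $r$, and an outlier is worth $\sigma\sqrt{2\pi}$ units of $\ell^1$ perturbation. In a test, the contamination level affects only the weights $\varphi$ in (\ref{Delta}) given to the different times.

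\begin{remark}
The estimating equations of S-, M- and least absolute deviation estimators use one observation at a time. The slope of such a score, per unit of sensitivity to an outlier, is at most $\underline c_1(\delta)$. By (a), it is not optimal for the slopes. The loss can be large: Lemma \ref{basic}(d), applied to the sign of a first difference, gives
$$
\|\delta\|_*\ge\frac{\E|(X_1-X_0)\delta|}{4\sqrt{\pi(\gamma(0)-\gamma(1))}}.
$$
In the example, with $\sigma$ and the design fixed, this tends to infinity as $\alpha\to0$ whenever $\delta$ is not a multiple of $e_0$.
\end{remark}

\section{Proofs of Theorems}
{\bf Proof of Theorem \ref{dual}.} We must show that $\|\delta\|_*\ge\inf_L\overline c_L(\delta)$. We start from a function which is optimal for the conditional law of a long block. The effect of the near exterior is removed by a bounded correction. The remaining effect has bounded energy, and we show that an optimal function is insensitive to it.

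{\it Stage 1: a regular spectral density.} Fix $\eta>0$; constants may depend on $\eta$ and $\delta$. Choose an even trigonometric polynomial $P$ with $(1+\eta)g\le1/P\le(1+2\eta)g$, and put $\tilde f=|1-e^{i\lambda}|^{\alpha-1}/P$. Let $\eps'$ be an independent stationary Gaussian sequence with density $\tilde f-f$, and put $\tilde\eps=\eps+\eps'$. Since $\tilde f-f\ge\eta\inf f>0$, the sequence $\eps'$ has a white noise component. Let $\tilde c_L$ be the quantity $\overline c_L(\delta)$ computed with $\tilde f$, and put $\tilde c=\inf_L\tilde c_L=\lim_L\tilde c_L$. By Lemma \ref{basic}(a),
\begin{equation}\label{ct}
\tilde c\ge(1+2\eta)^{-1/2}\inf_L\overline c_L(\delta).
\end{equation}

{\it Stage 2: the score.} Fix $b\in(0,1)$. Let $I=\{1,\dots,N\}$, $Q=\Sigma_N(1/\tilde f)$ and $S=\{s\notin I:\operatorname{dist}(s,I)\le bN\}$. Lemma \ref{boundary} gives vectors $p_s\in\R^N$ and a bounded function $\psi$ such that
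$$
\tilde\eps_I+\sum_{s\in S}p_s\psi(\tilde\eps_s)=z+u,\qquad\sum_{s\in S}\|p_s\|_1\le Cb^{\alpha/2}N,\qquad\E\,u^TQu\le C_b,
$$
where $z\sim\mathcal N(0,Q^{-1})$ is independent of $u$. For $h=X_{1:N}\delta$, choose $F_h\in\F_N$ whose slope along $h$ under the law of $z$ is at least $a_{\tilde f}(h)-1$. Define
$$
\Psi(X,x)=\E_{\eps'}\,F_h\Big(x_I+\eps'_I+\sum_{s\in S}p_s\psi(x_s+\eps'_s)\Big).
$$
Changing one coordinate in $I$ changes $\Psi$ by at most $1$. The average of $F_h$ over the white part of $\eps'_I$ has partial derivatives bounded by $C$, by Lemma \ref{basic}(a). So changing $x_s$, $s\in S$, changes $\Psi$ by at most $C\|p_s\|_1$. These bounds add up to at most $N(1+Cb^{\alpha/2})$.

{\it Stage 3: its slope.} Put $D(u)=\frac d{ds}\E_zF_h(z+u+sh)|_{s=0}$. The coordinates in $I$ contribute $\E D(u)$ to the derivative at $0$ of $\E\Psi(X,\eps+sX\delta)$. Those in $S$ contribute at most $Cb^{\alpha/2}N$ in absolute value, by Lemma \ref{basic}(a),(c).

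Let $N$ be a multiple of $L$, cut $I$ into intervals $B$ of length $L$, and put $A=\sum_Ba_{\tilde f}(h_B)$. Then $\E A=N\tilde c_L\le CN$. Since $\E a_{\tilde f}(h)\ge N\tilde c$, we have $\E(A-D(0))\le N(\tilde c_L-\tilde c)+1$. Apply Lemma \ref{stab} on the event $u^TQu\le T$, and use $A-D(u)\le2A$ on its complement. As $h$ and $u$ are independent, the Cauchy--Schwarz and Markov inequalities give
$$
\frac{\E(A-D(u))}N\le Ce^{T/2}\sqrt{\tilde c_L-\tilde c+1/N}+C_L\sqrt{T/N}+\frac{C_b}T .
$$
Choose $T$, then $L$, then $N$ so that the right side is at most $b$. Then $\E D(u)\ge N(\tilde c-b)$. By Lemma \ref{basic}(d),
$$
\|\delta\|_*\ge\frac{\tilde c-b-Cb^{\alpha/2}}{1+Cb^{\alpha/2}}.
$$
Let $b\to0$, use (\ref{ct}), and let $\eta\to0$. \fin

\noindent{\bf Proof of Theorem \ref{lower}.} Fix $r'<r$ and a small $\eta>0$. Here $C$ does not depend on $\eta$. We turn any rule $\phi_N$ for the sample into a rule for model (\ref{lim}) with radius $r'$.

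{\it Stage 1: splitting the noise.} Put $f_M=(1-1/M)\min(f,M)$. By Theorem \ref{dual} the norms $\overline c_L$ converge to $\|\cdot\|_*$, and hence do so uniformly on the unit sphere. For fixed $L$, $\Sigma^\circ_L(f_M)\to\Sigma_L^\circ(f)$ as $M\to\infty$. By Lemma \ref{basic}(a) we can therefore choose $L$ and $M$ with $f_M\ge\frac12\inf f$ and
\begin{equation}\label{LM}
\E\,a_{f_M}(X_{1:L}\delta)\le(1+\eta)L\|\delta\|_*\quad\text{for all }\delta.
\end{equation}
Note that $a_{f_M}(h)\le C\|h\|_1$.

Let $b=\eta^2$ and $K=b^{-1}K_0(\cdot/b)$, where $K_0$ is a fixed smooth probability density supported in $(-1,1)$. The stationary sequence $v_t=(1-\eta)\mu_N\varsigma\,(K*\dot B)(t/N)$ has variance at most $C\mu_N^2b^{-\alpha}$ and spectral density
$$
f_v(\lambda)=(1-\eta)^2\mu_N^2\varsigma^2N^\alpha\sum_{j\in\Z}\big|\hat K(N(\lambda+2\pi j))\big|^2|\lambda+2\pi j|^{\alpha-1}.
$$
We claim that $f-f_v\ge f_M$ for large $N$. This is clear if $\varsigma=0$. Otherwise $\mu_N^2\varsigma^2N^\alpha\to g(0)$. The sum over $j\ne0$ tends to zero uniformly. On a small fixed neighbourhood of $0$, the term $j=0$ is eventually at most $(1-\eta)f$, and $\eta f\ge M+1$. Outside this neighbourhood the term $j=0$ tends to zero uniformly, while $f-f_M\ge\inf f/M$. This proves the claim.

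Let $z$ be a stationary Gaussian sequence with density $f-f_v$, independent of $(X,\dot B)$. Then $z+v$ has the law of $\eps$.

{\it Stage 2: the rule.} Call $t\in I_N$ interior if $[t/N-b,t/N+b]\subset J$. At most $2bN+2$ indices are not interior. For a distribution $\zeta$ on $J$, put $\beta^\zeta_t=(1-\eta)\mu_N(K*\zeta)(t/N)$ at interior $t$, and $\beta_t^\zeta=0$ elsewhere. The rule $\phi$ draws $X$ and $z$, and applies $\phi_N$ to the responses $z_t+X_t\beta_t^\zeta$. For $\zeta$ as in (\ref{lim}), these responses equal $Y_t+u_t$, where
$$
Y_t=\mu_NX_t\vartheta(t/N)+z_t+v_t,\qquad
u_t=X_t\beta_t^\nu+X_t\big(\beta_t^\vartheta-\mu_N\vartheta(t/N)\big)-v'_t,
$$
and $v'$ is $v$ restricted to the non-interior indices. The vector $Y$ is an uncontaminated sample, and $u$ does not depend on $z$.

{\it Stage 3: the cost of $u$.} The following bounds hold for large $N$, uniformly in $\vartheta\in\Theta$ and $\|\nu\|_*\le r'$. The difference $K*\vartheta-\vartheta$ at a point is bounded by the variation of $\vartheta$ within distance $b$ of it. Together with (H2) and the variance bound for $v$, this gives
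$$
\sum_t\|\beta_t^\vartheta-\mu_N\vartheta(t/N)\|_*\le C\eta N\mu_N,\qquad
\E\|v'\|_1\le Cb^{1-\alpha/2}N\mu_N\le C\eta N\mu_N.
$$
Also $\sum_t\|\beta_t^\nu\|_*\le r'N\mu_N$, and both the maximum and the variation of $\beta^\nu$ are at most $C_b\mu_N$.

Consider $n$ consecutive blocks $B$ of length $L$. By (\ref{LM}) and the ergodic theorem on a finite net of the unit sphere, we can fix $n$ so that
$$
\E\sup_{\|\delta\|_*=1}\Big(\frac1{nL}\sum_Ba_{f_M}(X_B\delta)-1-\eta\Big)_+\le\eta.
$$
Cut $I_N$ into stretches of length $nL$ and one shorter remainder. Replace $\beta^\nu$ by its average on each stretch and by $0$ on the remainder. This changes $\beta^\nu$ by at most $C_bnL\mu_N$ in $\ell^1$ and does not increase $\sum_t\|\beta^\nu_t\|_*$. Now cut the stretches into blocks of length $L$ and the remainder into single points. The preceding bounds give
$$
\sum_Ba_{f_M}(u_B)\le(1+\eta)r'N\mu_N+W,\qquad W\ge0,\qquad\E_XW\le C\eta N\mu_N+C\|v'\|_1,
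$$
where $\E_X$ integrates over $X$ with $\dot B$ and $\nu$ fixed.

Put $w=((1+\eta)r'+\sqrt\eta)N\mu_N$ and $\rho=\eta N\mu_N$. For small $\eta$ and large $N$ we have $w+\rho\le m_N$. Also $Lw/\rho^2\to0$, because $N\mu_N\to\infty$. On the event $W\le\sqrt\eta N\mu_N$, apply Lemma \ref{transport} to $z$. Bound the probability of the complement by Markov's inequality. We obtain
$$
\sup_{\|\nu\|_*\le r'}\ell(\vartheta,\phi(\zeta))\le\E_{X,z}\sup_{d_H(y,Y)\le m_N}\ell(\vartheta,\phi_N(X,y))+C\sqrt\eta+\frac{C\|v'\|_1}{\sqrt\eta N\mu_N}+o(1).
$$
Taking the expectation over $\dot B$ gives $\RR(r')\le R_N+C\sqrt\eta+o(1)$. Let $N\to\infty$, then $\eta\to0$, then $r'\uparrow r$. \fin

\noindent{\bf Proof of Theorem \ref{level}.} Restricting $\nu$ to multiples of $e_0$ shows that $\RR(r)\ge\RR_0(\kappa r)$. So the lower bound follows from Theorem \ref{lower}. It remains to prove the last assertion, which implies the upper bound.

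{\it Stage 1: the statistic.} Choose $L$ and $F\in\F_L$ with $\E F(\eps_{1:L})=0$ and slope $cL$ along $(1,\dots,1)$, where $c>1/\kappa'$. Let $S_N(y)$ be the signed measure on $J$ with mass $F(y_{t+1},\dots,y_{t+L})/(cLN\mu_N)$ at each $t/N\in J$ for which this is defined. If $d_H(y,Y)\le m_N$, then $S_N(y)-S_N(Y)$ has total variation at most $r/c+o(1)$.

Identify a distribution with its values on a countable dense set of test functions, that is, with a point of $\R^{\mathbb N}$. Give this space a translation invariant metric $d$ for the product topology. By Lemma \ref{linear}(a), $S_N(Y)-\vartheta$ converges in law to $\varsigma\dot B$, uniformly on $\Theta$. The set $\mathcal M$ of measures of total variation at most $\kappa'r$ is compact for $d$.

{\it Stage 2: a rule which tolerates small errors.} Fix $\eta>0$ and a rule $\phi$ for the scalar model with radius $\kappa'r$ whose risk is at most $\RR_0(\kappa'r)+\eta$. By Helly's theorem $\Theta$ is totally bounded in $L^1(J)$. So there is a finite set of signals $\vartheta_i\in\Theta$ such that each $\vartheta\in\Theta$ has an index $i$ with
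$$
\|\vartheta-\vartheta_i\|_{L^1(J)}\le(\kappa'r-r/c)/2,\qquad\sup_a|\ell(\vartheta,a)-\ell(\vartheta_i,a)|\le\eta.
$$
Put $G_i(x)=\sup_{\nu\in\mathcal M}\ell(\vartheta_i,\phi(\vartheta_i+x+\nu))$. By Lusin's theorem there is a compact set $\mathcal K$ of distributions, with $\PP(\varsigma\dot B\in\mathcal K)\ge1-\eta$, on which all the $G_i$ are continuous. The set $\mathcal Z=\bigcup_i(\vartheta_i+\mathcal K+\mathcal M)$ is compact. For $\zeta\in\mathcal Z$, the set
$$
E_\zeta=\bigcup_i\big\{\vartheta_i+x+\nu:\ x\in\mathcal K,\ \nu\in\mathcal M,\ G_i(x)+\eta\le\ell(\vartheta_i,\phi(\zeta))\big\}
$$
is compact, and by the definition of $G_i$ it does not contain $\zeta$. Choose $\rho_\zeta>0$ so that the ball of radius $3\rho_\zeta$ around $\zeta$ misses $E_\zeta$. Cover $\mathcal Z$ by finitely many balls with centres $\zeta_j$ and radii $\rho_{\zeta_j}$, and let $\rho$ be the smallest radius. Put $\phi^*(\zeta')=\phi(\zeta_j)$ for the first $j$ with $d(\zeta',\zeta_j)<2\rho_{\zeta_j}$. If there is no such $j$, use a fixed action.

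Suppose that $d(\zeta',\vartheta_i+x+\nu)<\rho$ with $x\in\mathcal K$ and $\nu\in\mathcal M$. Then such a $j$ exists, and $\vartheta_i+x+\nu\notin E_{\zeta_j}$. Therefore
\begin{equation}\label{tol}
\ell(\vartheta_i,\phi^*(\zeta'))\le G_i(x)+\eta.
\end{equation}

{\it Stage 3: the risk.} We use the rule $\phi^*(S_N(y))$. By Strassen's theorem we can couple $Y$ and $\dot B$ so that $d(S_N(Y)-\vartheta,\varsigma\dot B)<\rho$ with probability tending to one, uniformly on $\Theta$. For large $N$ and every admissible $y$, the measure $\nu=S_N(y)-S_N(Y)+\vartheta-\vartheta_i$ lies in $\mathcal M$. On the coupling event, $S_N(y)$ is within $\rho$ of $\vartheta_i+\varsigma\dot B+\nu$. By (\ref{tol}), the risk at $\vartheta$ is at most
$$
\E G_i(\varsigma\dot B)+3\eta+o(1)\le\RR_0(\kappa'r)+4\eta+o(1).
$$
Let $\eta\to0$. \fin

\noindent{\bf Proof of Theorem \ref{test}.} The lower bound uses the convex duality familiar from optimal recovery (Donoho \cite{Don}). Let $r'<r$ with $\Delta(r')<\infty$. Then
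$$
\int\varphi^T(\vartheta_1-\vartheta_0)\le2r'\sup\|\varphi\|^*+\Delta(r')\varsigma\|\varphi_0\|_\alpha\quad\text{for all }\varphi.
$$
By the Hahn--Banach theorem, the left side is a sum of two linear forms, each dominated by one term on the right. Thus $\vartheta_1-\vartheta_0=2\nu+h$, where $\|\nu\|_*\le r'$ and $h$ is a Cameron--Martin shift of $\varsigma\dot Be_0$ of norm at most $\Delta(r')$. The adversary can present $\vartheta_0+\nu$ and $\vartheta_1-\nu$. The Neyman--Pearson lemma gives $\RR(r')\ge\Phi(-\Delta(r')/2)$, and Theorem \ref{lower} applies.

For the upper bound we may assume $\Delta(r)>0$. Take $\varphi$ with $\sup\|\varphi\|^*=1$ and a positive numerator in (\ref{Delta}). Let $\varphi'$ and $S_N$ be given by Lemma \ref{linear}(b). Compare $S_N(y)$ with $\frac12\int\varphi'^T(\vartheta_0+\vartheta_1)$. The outliers move $S_N$ by at most $r+o(1)$. So, when $\varphi'$ is close to $\varphi$, both error probabilities have upper limit at most
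$$
\Phi\Big(-\frac{\int\varphi'^T(\vartheta_1-\vartheta_0)-2r}{2\varsigma\|\varphi'_0\|_\alpha}\Big).
$$
Let $\varphi'\to\varphi$ and optimize over $\varphi$. \fin

\noindent{\bf Proof of Theorem \ref{slope}.} (b) There are $r'<r$ and two signals with $\int\|\vartheta-\vartheta'\|_*\le2r'$ and $|U(\vartheta)-U(\vartheta')|>2x$. For them $\Delta(r')=0$. An estimate with error at most $x$ identifies the true signal, so the claim follows from Theorem \ref{test}.

(a) By the symmetry of the design, $\|\cdot\|_*$ is invariant under a change of sign of the intercept coordinate, and so is its dual. Hence setting $\varphi_0=0$ does not increase $\|\varphi(u)\|^*$.

Fix $\eta>0$. Take finitely many $\vartheta_i\in\Theta$ such that each $\vartheta\in\Theta$ has an index $i$ with $\int\|\vartheta-\vartheta_i\|_*\le\eta$ and $|U(\vartheta)-U(\vartheta_i)|\le\eta$. Consider a pair with $\int\|\vartheta_i-\vartheta_j\|_*>2r+4\eta$. By duality and Lemma \ref{linear}(b), there are $\varphi'$ and $S_N$ with
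$$
\sup\|\varphi'\|^*\le1,\qquad\varphi_0'=0,\qquad\int\varphi'^T(\vartheta_i-\vartheta_j)>2r+4\eta,\qquad S_N(Y)=\int\varphi'^T\vartheta+o_{\PP}(1).
$$
Eliminate the index $k\in\{i,j\}$ for which $\int\varphi'^T\vartheta_k$ is farther from $S_N(y)$, breaking ties arbitrarily. Do this for all such pairs.

If $i$ is the index attached to the true signal, each statistic involving $i$ is within $r+\eta+o_{\PP}(1)$ of $\int\varphi'^T\vartheta_i$, for all admissible $y$. So $i$ survives with probability tending to one. Any two survivors are at distance at most $2r+4\eta$. The midrange of $U$ over the survivors therefore has worst error at most $\omega(r+2\eta)+\eta$. \fin

\noindent{\bf Proof of Proposition \ref{value}.} (a) Choose $j\ne0$ with $\varrho=\gamma(j)/\sigma^2\ne0$, and put $h=(h_0,h_j)=(X_0\delta,X_j\delta)$. By (A1) this Gaussian vector is nondegenerate. Let $\Sigma$ be the covariance of $(\eps_0,\eps_j)$. The slope of a function $F(x_0,x_j)$ along $h$ is the mean of $F\cdot h^T\Sigma^{-1}x$. Put
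$$
F(x)=\tfrac12\sgn(h_0x_0)+\tfrac12\sgn(h_jx_j)-\one\{h_0x_0>0,\ h_jx_j>0,\ h^T\Sigma^{-1}x<0\},
$$
with the convention $\sgn0=-1$. This function equals $0$ or $1$ on one quadrant, $0$ on the two adjacent quadrants and $-1$ on the last, so $F\in\F_2$. The first two terms have slope $(|h_0|+|h_j|)/(\sigma\sqrt{2\pi})$. The third adds a nonnegative amount, which is positive when $h_j(h_j-\varrho h_0)<0$. This event has positive probability, so Lemma \ref{basic}(d) gives the claim.

(b) We use the known fact that the signs of a Gaussian free field, given its modulus, form an Ising model (see Lupu and Werner \cite{LW}). The matrix $Q=\Sigma_L(1/f)$ has nonpositive off-diagonal entries. Its row sums $w_t$ are nonnegative, because the Fej\'er means of $1/f$ at $0$ are. Let $z\sim\mathcal N(0,Q^{-1})$, $\sigma_t^2=\E z_t^2$ and $s>0$.

The vectors $z+s\one$ and $z-s\one$ have coordinatewise moduli with the same law. Given the moduli $(x_t)$, their signs are ferromagnetic Ising models with the same couplings and with fields $sw_tx_t$ and $-sw_tx_t$. By Holley's theorem \cite{Hol}, such models can be coupled so that the spins are ordered like the fields. In this coupling, coordinate $t$ differs with probability $2\Phi(s/\sigma_t)-1$. Dividing by $2s$ and letting $s\to0$ gives $a_f(\one)\le\sum_t1/(\sigma_t\sqrt{2\pi})$.

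The proof of Lemma \ref{basic}(b) shows that $\sigma^2-\sigma_t^2$ is the minimum of $\frac1{2\pi}\int|f-P|^2/f$ over trigonometric polynomials $P$ with frequencies in $[1-t,L-t]$. Trigonometric polynomials are dense in $L^2(1/f)$, so this tends to zero as $\min(t,L-t)\to\infty$. Since also $\sigma_t^2\ge\inf f$, we get $\|e_0\|_*\le1/(\sigma\sqrt{2\pi})$. The score $\frac12\sgn$ attains this value. \fin

\section{Lemmas}
\begin{lemma}\label{basic}
Let $f'$ be a spectral density with $\inf f'>0$.

(a) $\chi(h,\Sigma)$ is a seminorm in $h$, is nonincreasing in $\Sigma$, and satisfies $\chi(h,c^2\Sigma)=\chi(h,\Sigma)/c$. In dimension one, $\chi(h,c^2)=|h|/(c\sqrt{2\pi})$.

(b) $(\inf f')\,\mathrm{Id}\le\Sigma_L^\circ(f')\le\Sigma_L(f')$. Under (A2), $\|\Sigma_L(f)\|\le CL^{1-\alpha}$.

(c) Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\ge\Sigma_L^\circ(f')$. For each interval $B$, the covariance of $z_B$ given the other coordinates is at least $\Sigma^\circ_{|B|}(f')$. Hence $\chi(h,\Sigma)\le\sum_Ba_{f'}(h_B)$ for every partition into intervals.

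(d) Let $\Psi(X,x)$ depend on finitely many times, and suppose that changing $x_t$ alone changes $\Psi$ by at most a constant $o_t$. Then the mean slope of $\Psi$ along $X\delta$, under the law of $\eps$, is at most $\|\delta\|_*\sum_to_t$.
\end{lemma}
\noindent{\bf Proof of Lemma \ref{basic}.} (a) The class $\F_L$ is symmetric and is invariant under translations and dilations of the argument. This gives the seminorm and scaling properties. To compare two covariances, write the larger Gaussian vector as the smaller plus an independent one, and condition on the latter. In dimension one, $F=\one_{hx>0}$ is optimal.

(b) The first inequality follows from $1/f'\le1/\inf f'$. In $L^2(f'd\lambda/2\pi)$, the functions $e^{it\lambda}/f'$, $1\le t\le L$, have Gram matrix $\Sigma_L(1/f')$ and are biorthogonal to the $e^{it\lambda}$. So the projections of the $e^{it\lambda}$ on their span have Gram matrix $\Sigma_L^\circ(f')$, which gives the second inequality. For the third, write $x^T\Sigma_L(f)x=\frac1{2\pi}\int|\hat x|^2f$. Use $|\hat x|^2\le L\|x\|_2^2$ on $|\lambda|\le1/L$, and $f\le CL^{1-\alpha}$ elsewhere.

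(c) The conditional precision matrix of $z_B$ is a principal submatrix of $\Sigma^{-1}\le\Sigma_L(1/f')$. The slope along $h$ is the sum of the slopes along the $h\one_B$. Bound each of them by conditioning on the coordinates outside $B$.

(d) Add the $n-O(1)$ translates of $\Psi$ which fit in $\{1,\dots,n\}$ and divide by $\sum o_t$. The result lies in $\F_n$ for every $X$. Let $n\to\infty$. \fin

In the next two lemmas, $\tilde f$, $\tilde\eps$, $I$, $Q$ and $S$ are as in the proof of Theorem \ref{dual}. Let $q_j$ and $\tilde\gamma(j)$ be the Fourier coefficients of $1/\tilde f$ and $\tilde f$. The formulas for fractional differencing (Hosking \cite{Hos}), and the exponential decay of the coefficients of $1/P$, give
$$
|q_j|\le C(1+|j|)^{\alpha-2},\qquad|\tilde\gamma(j)|\le C(1+|j|)^{-\alpha}.
$$
For $s\notin I$, put $q^{(s)}=(q_{t-s})_{t\in I}$ and $p_s=Q^{-1}q^{(s)}$. Let $\psi(x)=\sqrt{\pi\tilde\gamma(0)/2}\,\sgn x$.

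\begin{lemma}\label{boundary}
The vector $z=\tilde\eps_I+\sum_{s\notin I}p_s\tilde\eps_s$ has law $\mathcal N(0,Q^{-1})$ and is independent of
$$
u=\sum_{s\in S}p_s\big(\psi(\tilde\eps_s)-\tilde\eps_s\big)-\sum_{s\notin I\cup S}p_s\tilde\eps_s .
$$
Moreover, $\sum_{s\in S}\|p_s\|_1\le Cb^{\alpha/2}N$ and $\E\,u^TQu\le C_b$.
\end{lemma}
\noindent{\bf Proof of Lemma \ref{boundary}.} We have $(Qz)_t=\sum_{s\in\Z}q_{t-s}\tilde\eps_s$. This variable is uncorrelated with $\tilde\eps_s$ for $s\ne t$, and $Qz$ has covariance $Q$. This proves the first assertion.

Comparison with an integral gives, for $j\ge1$,
\begin{equation}\label{dsum}
\sum_{i,i'\ge j}(ii')^{\alpha-2}(1+|i-i'|)^{-\alpha}\le Cj^{\alpha-2}.
\end{equation}
Write $|x|_Q^2=x^TQx$. By Lemma \ref{basic}(b), $Q^{-1}\le\Sigma_N(\tilde f)$ and $\|Q^{-1}\|\le CN^{1-\alpha}$. If $\operatorname{dist}(s,I)=j$, then (\ref{dsum}) yields
$$
|p_s|_Q^2\le q^{(s)T}\Sigma_N(\tilde f)q^{(s)}\le Cj^{\alpha-2},\qquad
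\|p_s\|_1\le\sqrt{N\|Q^{-1}\|}\,|p_s|_Q\le C(N/j)^{1-\alpha/2}.
$$
Summing over $j\le bN$ gives the $\ell^1$ bound.

The function $\psi(x)-x$ is odd and orthogonal to $x$ under the law of $\tilde\eps_0$. Its Hermite rank is therefore at least $3$, and its covariances are at most $C(1+|s-s'|)^{-3\alpha}$. So the first sum in $u$ has mean squared $Q$-norm at most
$$
C\sum_{j,j'\ge1}(jj')^{\alpha/2-1}(1+|j-j'|)^{-3\alpha}.
$$
Take $\alpha'$ with $\alpha<\alpha'<\min(3\alpha,1)$. Splitting at $j'=2j$ shows that the sum over $j'\ge j$ is at most $Cj^{\alpha-\alpha'-1}$. Hence the series converges.

The second sum in $u$ is $Q^{-1}w$, where $w_t=\sum_{s\notin I\cup S}q_{t-s}\tilde\eps_s$. By (\ref{dsum}), $\E w_t^2\le C(bN)^{\alpha-2}$. Thus $\E|Q^{-1}w|_Q^2\le\|Q^{-1}\|\,\E\|w\|_2^2\le Cb^{\alpha-2}$. \fin

The next lemma shows that a nearly optimal function remains nearly optimal after a shift of bounded energy. It rests on the principle that an optimizer on a large block is nearly optimal on most small blocks, which is familiar in homogenization (Armstrong and Smart \cite{AS}).

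\begin{lemma}\label{stab}
Let $z\sim\mathcal N(0,Q^{-1})$, $F\in\F_N$ and $h\in\R^N$. Cut $I$ into intervals $B$ of length $L$. Put $A=\sum_Ba_{\tilde f}(h_B)$ and $D(u)=\frac d{ds}\E F(z+u+sh)|_{s=0}$. Then, for every $u\in\R^N$, we have $|D(u)|\le A$ and
$$
A-D(u)\le e^{|u|_Q^2/2}\sqrt{2A(A-D(0))}+C_L\|h\|_2|u|_Q .
$$
\end{lemma}
\noindent{\bf Proof of Lemma \ref{stab}.} Let $x\in\R^N$ and $w\in\R^B$. Freeze the coordinates outside $B$ at $x_{B^c}$, and give those in $B$ the law
$$
\mathcal N\big(Q_{BB}^{-1}(w-Q_{BB^c}x_{B^c}),\,Q_{BB}^{-1}\big).
$$
Let $D_B(x,w)$ be the slope of $F$ along $h_B$ under this law. Since $Q_{BB}^{-1}=\Sigma_L^\circ(\tilde f)$, we have $|D_B|\le a_{\tilde f}(h_B)$. The oscillation of $F$ in the coordinates of $B$ is at most $L$, so its Gaussian average has bounded second derivatives. Hence $|D_B(x,w)-D_B(x,0)|\le C_L\|h_B\|_2\|w\|_2$.

With $w=(Qu)_B$, the displayed law is the conditional law of $(z+u)_B$. Therefore $D(u)=\sum_B\E D_B(z+u,(Qu)_B)$, and $|D(u)|\le A$. Put $G(x)=A-\sum_BD_B(x,0)$. Then $0\le G\le2A$, $\E G(z)=A-D(0)$, and
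$$
A-D(u)\le\E G(z+u)+C_L\|h\|_2\|Qu\|_2 .
$$
The likelihood ratio of $z+u$ with respect to $z$ has second moment $e^{|u|_Q^2}$. So $\E G(z+u)\le e^{|u|_Q^2/2}(2A\,\E G(z))^{1/2}$. Finally, $\|Qu\|_2\le C|u|_Q$ because $\|Q\|\le1/\inf\tilde f$. \fin

The following lemma turns a bound on slopes into a bound on the number of outliers. It holds with high probability and does not depend on the sample size.

\begin{lemma}\label{transport}
Let $\inf f'>0$ and let $z$ be a centred Gaussian vector in $\R^n$ with covariance at least $\Sigma_n^\circ(f')$. Let $u\in\R^n$ satisfy $\sum_Ba_{f'}(u_B)\le w$ for some partition into intervals of length at most $L$. Then, for every Borel $G:\R^n\to[0,1]$ and every $\rho>0$,
$$
\E G(z+u)\le\E\sup_{d_H(z',z)\le w+\rho}G(z')+\frac{CLw}{\rho^2},
$$
where $C$ is an absolute constant.
\end{lemma}
\noindent{\bf Proof of Lemma \ref{transport}.} By integration over level sets and inner regularity, we may take $G=\one_E$ with $E$ compact and nonempty. Then $V=d_H(\cdot,E)$ belongs to $\F_n$. Let $\theta$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\rho,\infty)$, with $|\theta''|\le C/\rho^2$. For $0\le s\le1$, put
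$$
V_s=V(z+(1-s)u)-sw,\qquad H(s)=\E\,\theta(V_s).
$$
Then $H(0)\ge\PP(z+u\in E)$ and $H(1)\le\PP(V(z)\le w+\rho)$. The function $H$ is differentiable, because the shift can be moved onto the Gaussian density. Its derivative is $w\,\E|\theta'(V_s)|$ minus the sum over $B$ of the slopes of $\theta(V(\cdot)-sw)$ along $u\one_B$, under the law of $z+(1-s)u$.

Fix $B$ and condition on the other coordinates. Then $V_s$ ranges in an interval of length at most $L$. Let $\Lambda$ be the maximum of $|\theta'|$ on this interval. As a function of $z_B$, $\theta(V_s)$ lies in $\Lambda\F_{|B|}$. Moreover $\Lambda\le|\theta'(V_s)|+CL/\rho^2$ for every value of $z_B$. By Lemma \ref{basic}(a),(c), the slope along $u\one_B$ is at most
$$
a_{f'}(u_B)\big(\E|\theta'(V_s)|+CL/\rho^2\big).
$$
Summing over $B$ gives $H'(s)\ge-CLw/\rho^2$. \fin

The last lemma is a form of the reduction principle of Taqqu \cite{Taq} and Arcones \cite{Arc}. A {\it score} is a Borel function $F(X_{1:L},x)$ which lies in $\F_L$ for each value of $X_{1:L}$ and satisfies $\E[F(X_{1:L},\eps_{1:L})\mid X]=0$. Its {\it slope vector} $\xi\in\R^{d+1}$ is defined by $L\xi^T\delta=\frac d{ds}\E F(X_{1:L},\eps_{1:L}+sX_{1:L}\delta)|_{s=0}$. We write $x^{(t)}=(x_{t+1},\dots,x_{t+L})$.

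\begin{lemma}\label{linear}
Assume (A1)--(A3) and (H1)--(H3).

(a) For a score $F$ and $\varphi\in C_c^\infty(J)$, uniformly on $\Theta$,
\begin{equation}\label{lin}
\frac1{LN\mu_N}\sum_t\varphi(t/N)F(X^{(t)},Y^{(t)})=\int\varphi\,\xi^T\vartheta+\frac{\xi^Te_0}{N\mu_N}\sum_t\varphi(t/N)\eps_t+o_{\PP}(1).
\end{equation}
The variance of $(N\mu_N)^{-1}\sum_t\varphi(t/N)\eps_t$ tends to $\varsigma^2\|\varphi\|_\alpha^2$.

(b) Let $\varphi\in C_c^\infty(J;\R^{d+1})$ satisfy $\sup\|\varphi\|^*\le1$. It is a uniform limit of smooth functions $\varphi'$, supported in a fixed compact subset of $J$, with $\sup\|\varphi'\|^*\le1$ and the following property. There are statistics $S_N$ which change by at most $1/(N\mu_N)$ when one response is replaced, and for which $S_N(Y)-\int\varphi'^T\vartheta$ converges in law to $\mathcal N(0,\varsigma^2\|\varphi'_0\|_\alpha^2)$, uniformly on $\Theta$. If $\varphi_0=0$, we can take $\varphi_0'=0$.
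\end{lemma}
\noindent{\bf Proof of Lemma \ref{linear}.} (a) The substitution $\lambda=x/N$ and dominated convergence show that $\sum_t\varphi(t/N)\eps_t$ has variance $(g(0)\|\varphi\|_\alpha^2+o(1))N^{2-\alpha}$. This proves the last assertion. By (H3), terms of order $o(N^{1-\alpha/2})$ in the sum on the left of (\ref{lin}) are negligible.

Put $\Gamma_t(h)=\E[F(X^{(t)},\eps^{(t)}+h)\mid X]$. Since $|F|\le L$, its first and second derivatives are uniformly bounded, and $\Gamma_t(0)=0$. Let $h_t=\mu_NX_t\vartheta(t/N)$. Given $X$, the Hermite expansion reads
$$
F(X^{(t)},Y^{(t)})=\Gamma_t(h^{(t)})+\nabla\Gamma_t(h^{(t)})^T\eps^{(t)}+G_t,
$$
where $G_t$ has bounded variance and Hermite rank at least $2$. We treat the three terms in turn.

$\bullet$ We have $\Gamma_t(h^{(t)})=\nabla\Gamma_t(0)^Th^{(t)}+O(\|h^{(t)}\|_2^2)$. The quadratic part contributes $O_{\PP}(\mu_N)$ to (\ref{lin}). The weights $\varphi(t/N)\vartheta((t+i)/N)$ have uniformly bounded variation. By summation by parts and the mean ergodic theorem, the linear part contributes $\int\varphi\,\xi^T\vartheta+o_{\PP}(1)$, uniformly on $\Theta$.

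$\bullet$ The weighted sum of the second terms equals $\sum_s(\varphi(s/N)w_s+w'_s)\eps_s$. Here $w_s=\sum_{i=1}^L\partial_i\Gamma_{s-i}(0)$ is stationary and ergodic with mean $L\xi^Te_0$, the vector $w'$ depends only on $X$, and $\E\|w'\|_2^2=O(N\mu_N^2+1/N)$. By Lemma \ref{basic}(b), the part with $w'$ has variance $o(N^{2-\alpha})$.

For any $\eta>0$, the mean ergodic theorem lets us write $w_s-\E w_s=(k_s-k_{s-1})+k'_s$, where $k,k'$ are stationary square integrable functions of $X$ and $\E k_s'^2\le\eta$. The part with $k'$ has variance at most $C\eta N^{2-\alpha}$. After summation by parts, the part with $k$ has variance $O(N)$, because the increments of $\eps$ have a bounded spectral density. So $w_s$ may be replaced by its mean.

$\bullet$ The correlation of two functions of Hermite rank at least $2$ is at most the square of the largest canonical correlation of their arguments (see \cite{Arc}). Hence
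$$
|\E[G_sG_t\mid X]|\le C\max_{|i|<L}\gamma(s-t+i)^2 .
$$
Choose $p$ with $\max(2,1/\alpha)<p<2/\alpha$. The Hausdorff--Young inequality gives $\gamma\in\ell^p$. So $\sum_t\varphi(t/N)G_t$ has variance at most $CN\sum_{|j|\le CN}\gamma(j)^2\le CN^{2-2/p}=o(N^{2-\alpha})$.

(b) The slope vectors of the scores of length $L$ form a convex set with support function $\underline c_L$. These functions converge to $\|\cdot\|_*$. So, given $\eta>0$, for large $L$ this set contains every $\xi$ with $\|\xi\|^*\le1-\eta$.

Take finitely many smooth functions $\theta_i\ge0$ with small supports in $J$, whose sum is at most $1$ and equals $1$ on the support of $\varphi$. Pick $u_i$ in the support of $\theta_i$ and a score $F_i$ with slope vector $\xi_i=(1-\eta)\varphi(u_i)$. Put
$$
\varphi'=\sum_i\theta_i\xi_i,\qquad S_N(y)=\frac1{LN\mu_N}\sum_t\sum_i\theta_i(t/N)F_i(X^{(t)},y^{(t)}).
$$
A response enters $L$ windows, and in each it changes the inner sum by at most $1$. The convergence in law follows from (a). Finally $\varphi'\to\varphi$ uniformly as $\eta$ and the diameters of the supports tend to zero. \fin

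\end{document}
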